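# Robust Retrieval from Fully Packed Square Grids: Random Arrivals Need Only $k+\mathrm{polylog}\,k$ Columns

Claude

*Autonomous unpublished manuscript*

```
      7 8 9            8 7 9
      4 5 6            5 4 6
      1 2 3            2 1 3
       (a)              (b)
```

**Figure 1.** Two arrangements of a $3\times3$ grid that is open at the bottom. Both can be emptied without relocations under every 2-bounded perturbation of $(1,\dots,9)$. Suppose the loads arrive in the order $(7,2,8,3,5,9,6,4,1)$. Arrangement (a) cannot be built, because 3, 5 and 9 enclose the cell of 6. Arrangement (b) can.

## Abstract

This paper studies how much uncertainty a fully packed storage grid can absorb on typical inputs. A set of $n=rc$ loads is stored, in a given order, in a grid with $r$ rows and $c$ columns that is open along its bottom row. The loads then leave in a $k$-bounded perturbation of a planned order. In the worst case, avoiding relocations is known to require $2k+3$ columns, so $k$ is limited to half the width. We prove that almost all arrival orders escape this limit. For a uniformly random arrival order and $r\ge c$, with high probability $k+O(\log^7 n)$ columns suffice, and a suitable arrangement can be found in expected polynomial time. The same bound holds for every arrival order that meets a deterministic mixing condition. We also prove that, with high probability, $k+\Omega(\log c)$ columns are necessary. Hence the largest perturbation that a $c\times c$ grid tolerates is $c-(\log c)^{\Theta(1)}$ for almost every arrival order. The bounds are asymptotic and their constants are large. Finally, we show that deciding whether a given instance has a robust arrangement is NP-complete, which answers a question of Geft, Zhang, Yu and Bekris.

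## 1 Introduction

Cross-docks, container yards and last-mile depots often receive a batch of loads in one order and release it in another. A grid without aisles holds such a batch in the least possible space. The risk is that a requested load is enclosed by others, which must then be relocated. This risk grows when the departures deviate from the plan.

Geft et al. (2026) model such deviations by *$k$-bounded perturbations*, in which two loads can change order only if their planned positions differ by at most $k$. They show that $3k+3$ columns always allow relocation-free operation at full capacity, and that some arrival orders need $2k+3$. Their experiments use square grids and random arrival orders. There, their solver almost eliminates relocations for $k$ up to half the width, often succeeds slightly past the worst-case limit, and incurs relocations for larger $k$.

Theory and experiment thus both point to half the width as the operating limit. However, the departures alone only require $k+1$ columns, and all further columns are the price of the arrival order (Figure 1). This paper asks: *how large is that price for a typical arrival order?* We show that on square grids it is polylogarithmic.

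**Contribution.** Call the largest $k$ that can be handled without relocations the *tolerance* of an instance.

**Typical instances tolerate nearly the full width.** For $r\ge c$ and a uniformly random arrival order, the tolerance is at least $c-O(\log^7 n)$ with high probability. On square grids this is asymptotically at least twice any possible worst-case guarantee. For other shapes, the tolerance is $(1-o(1))c$ with high probability whenever both sides grow faster than $\log^7 n$ (Theorem 2). For $r\ge c$, the construction only needs the pairs of arrival and departure positions to be evenly spread (Theorem 1).

**Logarithmically many extra columns are necessary.** For $r\ge\sqrt c$ and a uniformly random arrival order, the tolerance is at most $c-\Omega(\log c)$ with high probability (Theorem 3).

**Exact tolerance is hard to compute.** Deciding whether a robust arrangement exists is NP-complete, already for $c=k+1$ (Theorem 4).

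The first two results describe large grids. We do not claim an improvement over existing solvers at the sizes used in published experiments.

## 2 Related Work

Puzzle-based storage (Gue and Kim 2007) concerns retrieval from grids with very few empty cells. The ordered model used here is due to Geft, Bekris and Yu (2025), who prove that three columns suffice when both orders are known exactly. Geft et al. (2026) add perturbations, prove the worst-case bounds above, and ask whether the existence of a robust arrangement can be decided in polynomial time. Zhang et al. (2026) execute such arrangements with many robots, using random arrivals and $k=0.4c$. To our knowledge, the tolerance of random instances has not been analyzed before.

For stack-based storage, minimizing relocations is NP-hard (Caserta, Schwarze and Voß 2012), and large random instances are studied by Borjian et al. (2015). Stacks lack the sideways access on which our construction depends.

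Our problem is related to placing a random sequence in a heap-ordered tree (Byers et al. 2011) and to matching random points to a grid (Leighton and Shor 1989). Here the tree must be embedded in the grid, and a second order must be respected with a margin. We borrow two familiar devices. One is the recursive tree layout of circuit design, in a diagonal variant of the H-tree. The other is the use of random initial delays to limit congestion (Leighton, Maggs and Rao 1994).

## 3 Problem Definition

The storage area has $r\ge2$ rows and $c\ge3$ columns. Rows are numbered upward from the *front row*, through which loads enter and leave. There are $n=rc$ loads, and an *arrangement* is a bijection between loads and cells. A load is stored or retrieved along a path of empty cells, using horizontal and vertical steps. Any other move of a load is a *relocation*.

All loads are stored first, following a known arrival sequence $A$. They are labeled so that the planned departure sequence is $D=(1,\dots,n)$.

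**Definition 1.** A permutation of $D$ is a *$k$-bounded perturbation* if $x$ precedes $x'$ whenever $x'-x>k$.

**Problem 1.** Given $r$, $c$, $A$ and an integer $k\ge0$, find an arrangement that can be built in the order $A$ and emptied in every $k$-bounded perturbation of $D$, all without relocations.

Such an arrangement is *valid*. It is also valid for every smaller $k$. The *tolerance* $k^*(A)$ is the largest $k$ for which a valid arrangement exists.

The *rank* of a load is its position in the reverse of $A$, so the last arrival has rank 1. Logarithms are in base two.

## 4 Analysis of Random Arrival Sequences

### 4.1 Preliminary analysis

Validity is a local property.

**Proposition 1 (Adjacency conditions; Geft et al. 2026).** *An arrangement is valid if and only if every load $x$ outside the front row has both*

- *a* departure support: *an adjacent load with label at most $x-k-1$, and*
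- *an* arrival support: *an adjacent load of smaller rank.*

Loads with labels at most $k+1$ must lie in the front row, so $k^*(A)\le c-1$. Near this limit, departure supports leave little freedom.

**Lemma 1 (Rigidity).** *Let $K=k+1=c-s$ with $s\ge0$, and let $H\le r$. Every valid arrangement has a set of at least $c-sH$* regular *columns with the following properties. In each of them, the load in row $y\le H$ is $(y-1)K+\phi(y)$, where*
$$1\le\phi(1)\le\dots\le\phi(H)\le K.$$
*The sum of $\phi(H)-\phi(1)$ over the regular columns is at most $sHc$.*

*Proof.* Following departure supports from row $y$ to the front row takes at least $y-1$ steps. So every load in row $y$ exceeds $(y-1)K$. The loads $1,\dots,HK$ therefore occupy all but $sH$ cells of the first $H$ rows. Call a column regular if they occupy all of its first $H$ cells.

Suppose a load in row $y\ge2$ is at most $yK$. Its support is at most $(y-1)K$, so it lies in a lower row, directly below the load. Downward induction from row $H$ gives the inequalities for $\phi$.

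Let $c'$ be the number of regular columns. Their values $\phi(H)$ are $c'$ distinct elements of $\{1,\dots,K\}$, and so are their values $\phi(1)$. The two sums differ by at most $c'(K-c')\le sHc$. ∎

The upper bound uses only one property of random sequences.

**Definition 2.** A *box* is a pair of half-open real intervals $I,I'\subseteq(0,n]$. It *contains* the loads with rank in $I$ and label in $I'$, and its *mass* is $|I||I'|/n$. The sequence $A$ is *$\lambda$-mixed* if every box of mass $\mu\ge\lambda$ contains between $\mu/2$ and $2\mu$ loads.

We use the Chernoff bounds
$$\Pr[|X-\mu|\ge\delta\mu]\le2e^{-\delta^2\mu/3}\quad(0<\delta\le1),\qquad \Pr[X\ge t]\le2^{-t}\quad(t\ge6\mu).$$
They hold when $X$ has mean $\mu$ and is either a sum of independent indicators or hypergeometric (Hoeffding 1963).

**Lemma 2.** *For $\lambda\ge100$, a uniformly random $A$ fails to be $\lambda$-mixed with probability at most $2n^4e^{-\lambda/21}$.*

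*Proof.* Both sides of a box of mass $\mu\ge\lambda$ have length at least $\lambda$. The number of loads in it is therefore hypergeometric with mean in $[0.9\mu,1.1\mu]$. This number depends only on the integers in $I$ and $I'$. Apply the first bound with $\delta=0.4$ to the at most $n^4$ possibilities. ∎

### 4.2 Bounds on the number of columns

**Theorem 1 (Mixed sequences).** *There is an absolute constant $C_1$ such that the following holds. Let $r\ge c$ and $\lambda\ge\log n$, and let $A$ be $\lambda$-mixed. If $c\ge k+C_1\lambda^7$, then a valid arrangement exists, and a randomized algorithm finds one in expected polynomial time.*

Section 5 proves this theorem. We first derive its consequence for random sequences.

**Theorem 2 (Upper bound).** *There is an absolute constant $C$ such that, if*
$$c\ge k+C\lceil c/r\rceil\log^7n,$$
*then a uniformly random $A$ has a valid arrangement with probability at least $1-1/n$.*

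*Proof.* Put $\lambda=100\log n$, $s=\lceil C_1\lambda^7\rceil$ and $u=\lceil c/r\rceil$. Choose $C$ so that the hypothesis gives $c\ge k+2us$.

Split the grid into $u$ vertical strips, and send load $x$ to strip $((x-1)\bmod c)\bmod u$. The width $c_j$ of strip $j$ is the number of residues modulo $c$ sent to it. Then $s\le c_j\le r$, and the strip receives $rc_j$ loads in uniformly random relative order. By Lemma 2, all strips are $\lambda$-mixed with probability at least $1-1/n$.

Apply Theorem 1 to strip $j$ with perturbation bound $c_j-s$. In the departure order of the strip, consecutive labels differ by at most $2u$, and labels $c_j$ positions apart differ by exactly $c$. Labels more than $c_j-s$ positions apart thus differ by more than $c-2us\ge k$. So the strips together form a valid arrangement. ∎

**Theorem 3 (Lower bound).** *There is an absolute constant $\gamma>0$ such that, for all sufficiently large $c$ and all $r\ge\sqrt c$, a uniformly random $A$ satisfies $k^*(A)\le c-\gamma\log c$ with probability at least $1-2^{-c}$.*

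*Proof.* Generate the ranks by sorting independent uniform values $U_x\in[0,1]$. Let $J$ be the largest integer with $Z:=16^J\le c^{1/3}$. Set
$$H=4Z\le r,\qquad s=\lfloor J/10^5\rfloor\ge1,\qquad K=k+1=c-s.$$
Since $s=\Theta(\log c)$, it suffices to rule out this $k$. We show that a valid arrangement contains many paths along which $U$ decreases slowly. Lemma 1 leaves too few candidates for such paths.

**Finding the paths.** Take a valid arrangement and apply Lemma 1. Consider the cells in rows $Z+1,\dots,3Z$ whose distance from every irregular column exceeds $Z$. At most $sH(2Z+1)\le c/2$ columns are excluded, so there are at least $Zc$ such cells.

From each such cell $v_0$, follow arrival supports to get a path $v_0,\dots,v_Z$. It stays in the first $H$ rows of regular columns, and $U$ decreases along it. For the $J$ values $L=2^J,2^{J+1},\dots,2^{2J-1}$, consider the piece $v_L,\dots,v_{2L}$. The drops of $U$ over these pieces sum to at most 1. By averaging, there is an $L$ for which at least $Zc/2$ starting cells have a piece with drop at most $2/J$.

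At most $41L^2$ cells lie within grid distance $4L$ of a given cell. We can therefore greedily pick
$$P=\lceil Zc/(82L^2)\rceil$$
of these starting cells at pairwise distance more than $4L$. Their pieces are disjoint.

**Counting candidates.** A *candidate* for $L$ consists of $P$ disjoint directed paths of $L$ steps in the first $H$ rows, with distinct loads on their $E=(L+1)P$ cells. Writing a load in row $y$ as $(y-1)K+\phi$, we require that $1\le\phi\le K$, that $\phi$ is nondecreasing up each column, and that its total increase over all columns is at most $sHc$. The pieces found above form a candidate.

The first cells of the paths can be chosen in $\binom{Hc}{P}\le(328eL^2)^P$ ways, and their steps in at most $4^{LP}$ ways. The lowest values of $\phi$ in the columns can be chosen in at most $c^c$ ways. The increments of $\phi$ are at most $E$ nonnegative integers with sum at most $sHc\le328sLE$. They can be chosen in at most
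$$\binom{sHc+E}{E}\le(329esL)^{E}$$
ways. For large $c$ we have $s\le L$ and $328eL^2\cdot329esL\le2^L$. Hence there are at most $c^c(7200sL)^{LP}$ candidates.

**Union bound.** Fix a candidate. The probability that $U$ decreases along each of its paths, with drop at most $2/J$ on each, is at most
$$\left(\frac{(2/J)^L}{L!}\right)^P\le\left(\frac{2e}{JL}\right)^{LP}.$$
So some candidate for $L$ has this property with probability at most $c^c(40000s/J)^{LP}\le c^c2^{-LP}$. Since $L\le\sqrt Z$, we have $LP\ge c\sqrt Z/82=\Omega(c^{7/6})$. The sum over the $J$ values of $L$ is below $2^{-c}$ for large $c$. ∎

**Corollary 1.** *On a $c\times c$ grid with uniformly random $A$, with probability tending to 1 as $c\to\infty$,*
$$c-O(\log^7c)\le k^*(A)\le c-\Omega(\log c).$$

## 5 Finding a Robust Arrangement for a Mixed Sequence

This section proves Theorem 1.

A column supplies its own departure supports if its labels grow by at least $k+1$ per row. On average they grow by about $c$ per row. So a column can wait about $c-k$ labels per row for a load of suitable rank.

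We spend this waiting on a sparse *skeleton* of low-rank loads, which supplies the arrival supports. A cell on a skeleton branch of length $L$ needs a wait proportional to $L$. Only an $O(1/L)$ fraction of each row and column lies on such branches, so every scale has the same cost.

Two difficulties remain. First, the low-rank loads that one skeleton leaves unused need a skeleton of even lower rank. We therefore use regions of geometrically decreasing width, each taking the leftovers of a wider one. Second, narrow regions cannot afford to wait in all $r$ rows. Above a certain height, each region instead takes its departure supports sideways from columns that never wait. The few loads that remain go to a narrow annex.

### 5.1 Layout

Round $\lambda$ up to a power of two, which preserves mixing. Note that $\lambda\ge2\log c$. Let $\beta$ be a sufficiently large absolute constant that is a power of two, and set
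$$b=\beta^2\lambda,\qquad \Lambda=\beta\lambda^2b,\qquad m_0=\beta^4b^2\Lambda,\qquad N=\beta\lambda^2m_0=\beta^{12}\lambda^7.$$
We choose $C_1$ so that $c\ge k+\beta^3N$.

**Regions.** Let $M$ be the largest multiple of $m_0$ with $M\le c-3\beta^2N$. Then $M\ge c/2$. Write $M/m_0$ in base two using the digits 1 and 2. This splits the leftmost $M$ columns into *regions* $1,\dots,q$, whose widths $m_i$ are powers of two with
$$m_1=m_0,\qquad m_i\le m_{i+1}\le2m_i,\qquad m_q\ge c/8,\qquad q\le\lambda-2.$$
Each region is divided into *blocks* of $b$ consecutive columns. The other $c-M$ columns form the *annex*.

**Bands.** Put $m_{q+1}=m_q$. Starting from 0, mark off consecutive rank intervals $B_1,\dots,B_{q+1}$ with $|B_i|=m_ir/\beta$. These *bands* have total length at most $n/2$. A load whose rank lies above them is *high*. The skeleton of region $i$ will come from $B_i$.

**Time.** Put $p=M+m_0+N$ and $\eta=N/p$. Then
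$$c/2\le p\le c-2\beta^2N-3,\qquad k+1\le p-2N,\qquad \eta\le1/4. \tag{1}$$
The *time* of load $x$ is $x/p$. We use two consequences throughout:

- A neighbor whose time is smaller by at least $1-2\eta$ is a departure support.
- A rank interval of length $\ell$ and a time interval of length $h$ form a box of mass between $\ell h/(2r)$ and $\ell h/r$.

A load is *early* if its time is at most $r+3$, and *late* otherwise. By (1) and $r\ge c$, there are at least $2\beta^2Nr$ late loads.

**Slots.** Early loads are distributed through slots. There are $q+2\le\lambda$ *owners*. Region $i$ is an owner with *rate* $m_i$. Two further owners, $0$ and $*$, have rates $m_0$ and $N$.

An owner of rate $m$ has one *slot* at each of the times $1/m,2/m,\dots,r+3$. The rates sum to $p$, so there are exactly as many slots as early loads. For owners $0,\dots,q$, the $j$th *frame* is the time interval $((j-1)b/m,\,jb/m]$, which holds $b$ slots of that owner.

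In the next two subsections we fix a region $i$ and write
$$m=m_i,\qquad g=m/b,\qquad R=g/(\beta\Lambda)\ge\beta^3b.$$
The region has $g$ blocks, and its frames have length $1/g$. Its first $R$ rows form its *lower zone*, and the remaining rows form its *upper zone*.

### 5.2 The lower zone

**Skeleton.** Tile the lower zone by squares of side $R$, and quarter them recursively down to side $b/2$. There are at most $\lambda/2$ side lengths.

In each square, draw a *staircase* from one corner cell to the opposite one. It alternates vertical and horizontal steps and begins with a vertical step. In a square of side $R$, it starts at the bottom left corner. In any other square, it starts at the corner that touches the center of the parent square.

The cells on staircases are the *lower skeleton cells*. The *level* of such a cell is the largest side $L$ of a square whose staircase contains it. We need three facts.

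- A staircase in a square of side $L$ has $2L-1$ cells, at most two in each row and column.
- If $L<R$, its first cell is on or adjacent to the parent's staircase. Indeed, that staircase contains two diagonally opposite central cells of the parent.
- In each block, the second cell from the left in row $R$ is a skeleton cell. It is the penultimate cell of the staircase in the block's top left square of side $b/2$.

The *slab* $(y,a)$ is the part of row $y\le R$ in block $a$. A slab has at least one skeleton cell. It has at most four of each level, and so at most $2\lambda$ in total. Its *weight* $L(y,a)$ is the largest level of a cell in it.

A row has at most $2m/L$ cells of level $L$, and a block has at most $2bR/L$. Setting $w(y,a)=\lambda L(y,a)/g$ and summing over the levels gives
$$\sum_aw(y,a)\le\lambda^2b=\frac{\Lambda}{\beta},\qquad \sum_yw(y,a)\le\frac{\lambda^2bR}{g}=\frac1{\beta^2}. \tag{2}$$

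**Schedule.** We give each slab its own frame of the region, and each cell of the slab one slot of that frame. If a skeleton cell of level $L$ has its slot at time $t$, its *window* is $(t,\,t+\lambda L/(4g)]$.

**Lemma 3.** *The frames can be assigned so that:*

1. *If slab $(y,a)$ has weight $L$ and $y<R$, every slot of slab $(y+1,a)$ is at least $1+(\lambda L/4+2)/g$ later than every slot of slab $(y,a)$.*
2. *Every time lies in the closure of at most $4\lambda\Lambda$ windows.*
3. *The slots of row $y$ have time at most $y+5/4$.*
4. *For each integer $t\le R$, all but at most $3\Lambda t$ of the frames up to time $t$ are assigned to slabs.*

*Proof.* We order the slabs using an auxiliary clock. Choose independent uniform delays $\theta_a\in(0,1)$ for the blocks. Slab $(y,a)$ *starts* at
$$S(y,a)=\theta_a+y-1+\sum_{y'<y}w(y',a).$$
Its *service interval* is $[S(y,a),\,S(y,a)+w(y,a)]$, which lies in $(y-1,y+1)$ by (2). The next slab of the block starts exactly one unit after this interval ends.

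Extend each block by *dummy starts* for $y>R$, using $w(y,a)=0$ there. Add an *idle event* at each positive multiple of $1/(3\Lambda)$. All starts and idle events are called *events*, and almost surely no two coincide. If a slab's start is the $j$th event, give it frame $j$.

We claim that the following both hold with probability at least $1/2$.

- (a) Every point lies in at most $\Lambda$ service intervals.
- (b) If a slab has weight $L\ge\Lambda/\lambda$, its service interval contains at least $\lambda L/2$ starts of other blocks.

Fix a slab and condition on the delay of its block. The other blocks remain independent.

It suffices to check (a) at the start of each slab. Only slabs from two rows can cover this point. Each does so with probability at most its value of $w$, and each block does so at most once. By (2), the expected number of other blocks covering the point is at most $2\Lambda/\beta$.

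For (b), let $I$ be the service interval, so $|I|=\lambda L/g<1$. Another block $a'$ has at most one start in $I$. Each $S(y,a')$ is uniform on a unit interval. These unit intervals cover $(0,\infty)$, except for a gap of length $w(y,a')$ inside each $[y,y+1)$. Since $I$ meets at most two of the intervals $[y,y+1)$, the expected number of other starts in $I$ is at least
$$(g-1)|I|-2\Lambda/\beta\ge\tfrac34\lambda L.$$

By the Chernoff bounds, each condition fails for the fixed slab with probability $e^{-\Omega(\Lambda)}$. There are at most $n\le2^\lambda$ slabs, so the claim follows. Fix delays satisfying (a) and (b).

Consider any point $t\ge0$. A block that is not in service at $t$, and has no dummy start at $t$, has a start in $(t,t+1)$. Adding the idle events gives $(g-\Lambda-1)+(3\Lambda-1)$ events, so
$$\text{every interval }(t,t+1)\text{ with }t\ge0\text{ contains at least }g+\Lambda\text{ events.} \tag{3}$$

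*Part 1.* By (b) and (3), at least $(\lambda L-\Lambda)/2+g+\Lambda$ events lie strictly between the two starts. Each accounts for a frame of length $1/g$.

*Part 2.* Suppose a time in frame $j$ lies in the closure of a window from a slab of weight $L$ with frame $j'$. Then $j'\le j\le j'+\lambda L/4$. At most $\Lambda$ slabs with $L<\Lambda/\lambda$ satisfy this. For any other such slab, (b) puts the $j$th event in its service interval, so by (a) there are at most $\Lambda$ of those. Each slab has at most $2\lambda$ windows.

*Part 3.* At most $(g+3\Lambda)(y+1)$ events occur before $y+1$. Their frames end by time $(y+1)(1+3\Lambda/g)\le y+1+6/\beta$.

*Part 4.* By (3), the first $gt$ events occur before $t\le R$. None is a dummy start, and at most $3\Lambda t$ are idle. ∎

**Lemma 4.** *Distinct loads from the lower half of $B_i$ can be chosen for the lower skeleton cells so that each load's time lies in its cell's window, and each such cell outside the front row has an arrival support in the skeleton.*

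*Proof.* Split the lower half of $B_i$ into $\lambda/2$ equal intervals. Give each level its own interval, with lower ranks for larger levels. Split the interval of level $L$ into $4L$ equal *bins*, numbered by increasing rank.

Each staircase in a square of side $L$ draws an independent uniform offset $\sigma\in\{1,\dots,2L\}$. If its $j$th cell has level $L$, that cell must take a load from bin $j+\sigma$ of level $L$.

Any such choice gives arrival supports. If $j>1$, the preceding cell has either the preceding bin or a larger level. If $j=1$, the cell is in the front row or is adjacent to a cell of larger level.

A cell's bin has length $mr/(4\beta\lambda L)$, and its window has length $\lambda L/(4g)$. They form a box of mass at least $\beta\lambda/32$, which contains at least $\beta\lambda/64$ loads.

This box meets another cell's box only if the two cells have the same level, the same bin and intersecting windows. Cells of level $L$ with intersecting windows have frames at most $\lambda L/4$ apart. So at most $4\lambda L$ cells are possible competitors.

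Condition on the offset of the given cell. The other cells of its staircase have different bins. Every other competitor has the same bin with probability at most $1/(2L)$, and each staircase contributes at most one such cell. The number of conflicts is thus a sum of independent indicators with mean at most $2\lambda$. It is below $12\lambda$ with probability at least $1-2^{-12\lambda}$.

With probability at least $1/2$, this holds for all cells at once. Since $\beta\lambda/64>12\lambda$, the loads can then be chosen greedily. ∎

### 5.3 The upper zone

```
     E c c c c c        T T E p p E p p E p p E T T
     E s s s s s        T T E p p E p p E p p E T T
     E s . . . .        T T E p p E p p E p p E T T
     E s . . . .        T T E p p E p o E p p E T T
     E s s s s s        T T E p p E p o E p p E T T
     E s . . . .        T T E p o E p o E p p E T T
         (a)                        (b)
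```

**Figure 2.** (a) The upper zone of one block, with express cells E, skeleton cells s, other run cells (dots) and cap cells c. (b) The annex, with express cells E, overflow loads o, other pair cells p and tail cells T.

Number the columns of each block $0,\dots,b-1$ from the left. In the upper zone, column 0 is an *express column*. Its cell in row $y$ of block $a\in\{1,\dots,g\}$ gets the region's slot at time $y+2+a/g$. These *express slots* come after all slots of the lower zone, and each frame has at most one.

Set $\varepsilon=\beta^2/R$, and define
$$y_0=R,\qquad h_j=\lceil\varepsilon y_j\rceil,\qquad y_{j+1}=y_j+h_j.$$
The $h_j$ are nondecreasing, and $\beta^2\le h_j\le2\varepsilon y_j$. With $\zeta=8b\varepsilon\le8/\beta$, we have
$$y_{j+2b}\le(1+2\varepsilon)^{2b}y_j\le(1+\zeta)y_j,\qquad \zeta m=8m_0/\beta,\qquad \zeta R\ge3. \tag{4}$$

Let $j^*$ be the first index with $y_{j^*+2b}>r$, and put $Y=y_{j^*}$. By (4), $j^*\ge1$ and $(1-\zeta)r\le Y\le r$. Also $(1+\varepsilon)^{j^*}\le r$, so $j^*\le\lambda/\varepsilon\le g$.

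For $1\le d<b$ and $0\le j<j^*$, the *run* $(a,d,j)$ consists of rows $y_j+1,\dots,y_{j+1}$ in column $d$ of block $a$. The cells of that column above row $Y$ form its *cap*. *Period* $\tau$ is the time interval $(y_\tau,y_{\tau+1}]$. Run $(a,d,j)$ will *draw* its loads from the slots of period $j+2d$.

The *upper skeleton cells* are all cells of the runs with $d=1$, together with the top cell of each remaining run (Figure 2a).

**Lemma 5.** *Distinct loads from the upper half of $B_i$ can be chosen for the upper skeleton cells so that each load's time lies in the period from which its run draws, and each such cell has an arrival support in the lower or upper skeleton.*

*Proof.* Split the upper half of $B_i$ into $3g$ bins of length $br/(6\beta)$. The skeleton cells of run $(a,d,j)$ use bin $a+d+j\le3g$.

Fix a bin and a period $\tau$ that are used. For each $d$, at most one run uses both, so at most $h_\tau+b$ loads are needed. Their box has mass at least $bh_\tau/(12\beta)\ge\lambda$. Since $b,h_\tau\ge\beta^2$, it contains at least $bh_\tau/(24\beta)\ge h_\tau+b$ loads. Different boxes are disjoint, so all demands can be met.

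In each run with $d=1$, place the loads with ranks increasing upward. Ranks then increase up column 1 from row $R+1$ to row $Y$. The cell below them is a lower skeleton cell, which has smaller rank. For $d\ge2$, the left neighbor of a run's top cell uses the preceding bin. ∎

### 5.4 Matching early loads to slots

Carry out the preceding steps in every region. Call the loads selected in Lemmas 4 and 5 *lower* and *upper skeleton loads*. All of them are early. We now match the early loads to the slots in three steps.

1. Match each lower skeleton load to the slot of its cell.
2. Send each upper skeleton load of region $i$ to owner $i$. For $0\le i\le q$, send each early non-skeleton load of $B_{i+1}$ to owner $i$. Match each such load to a free non-express slot of its owner, in the frame that contains its time.
3. Match the early high loads to the remaining slots, taking both in order of time.

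**Lemma 6.** *These steps produce a bijection. In Step 2, the times of a load and its slot differ by at most $b/m_i$, where $i$ is the owner. In Step 3 they differ by at most $\eta$.*

*Proof.* The loads sent to one frame of owner $i$ have ranks in $B_i\cup B_{i+1}$, where $B_0=\emptyset$. They lie in a box of mass at most $3b/\beta$. Enlarging it to mass $3b/\beta\ge\lambda$ shows that there are at most $6b/\beta$ of them. The frame has at least $b-2\lambda$ available slots, so Step 2 succeeds. Step 3 then has equally many loads and slots.

For $0\le t\le r+3$, let $F(t)$ and $F'(t)$ count the loads and the slots of Step 3 with time at most $t$. The numbers of all loads and of all slots up to time $t$ differ by at most $\lambda$. Consider the pairs from Steps 1 and 2 that have one time at most $t$ and the other above $t$. For each owner, at most $4\lambda\Lambda$ come from Step 1, by Lemma 3(2), and at most $b$ come from Step 2. Hence
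$$|F(t)-F'(t)|\le\lambda+\lambda(4\lambda\Lambda+b)<N/4.$$

By mixing, every time interval of length $\eta$ contains at least $N/4$ high loads. Suppose the $j$th high load has time $t$. Then $F'(t+\eta)\ge j$ if $t+\eta\le r+3$, and $F'(t-\eta)<j$ if $t\ge\eta$. So the $j$th remaining slot is within $\eta$ of $t$. ∎

We record three consequences.

- Every early load, other than a lower skeleton load, is within time $1/4$ of its slot.
- Express slots and the slots of owner $*$ hold high loads.
- Every non-skeleton load in a slot of region $i$ has rank above $B_i$.

### 5.5 Filling the regions

Skeleton loads go to the cells for which they were chosen, where they already have arrival supports. We now fill the other cells, except the caps, and check the remaining supports.

**Slabs.** A slab takes the loads in the slots of its frame. These include no upper skeleton load, since such loads have time above $y_2$. Place the non-skeleton loads so that rank increases with distance from the nearest skeleton cell of the slab. Each then has an arrival support.

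Consider a slab of weight $L$ in a row $y<R$. Each of its loads is at most $(\lambda L/4+1)/g+\eta$ later than its slot. Each load of the slab above is at most $1/g+\eta$ earlier than its slot. By Lemma 3(1), every load of the upper slab is at least $1-2\eta$ later than every load of the lower one. This gives departure supports throughout the lower zone. By Lemma 3(3), all loads of that zone have time at most $R+3/2$.

**Express columns.** Each express cell takes the high load in its slot. Consecutive slots of the column are one unit apart, so the loads are at least $1-2\eta$ apart. The load in row $R+1$ has time above $R+5/2$, so it too has a departure support below it.

The right neighbor of an express cell is a skeleton cell or a cap cell. Caps will hold loads of $B_{q+1}$, so this neighbor is an arrival support.

**Runs.** In a period $\tau$ from which runs draw, the region has at least $(m-g)h_\tau$ non-express slots. None belongs to a slab, since $\tau\ge2$. Each of the $m-g$ non-express columns has at most one run drawing from this period, and that run has at most $h_\tau$ cells. Periods are unions of frames, so the skeleton loads in these slots are exactly those of these runs.

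We can therefore fill the remaining cells of the runs with non-skeleton loads from the same slots. Within each run, place them with ranks increasing downward from the top cell. This gives arrival supports.

The slot of any load in a run is at least $\beta^2-3$ later than the slot of its left neighbor. For $d\ge2$, a whole period separates the two slots. For $d=1$, the slot is after $y_{j+2}$, while the express slot is at most $y_{j+1}+3$. So the left neighbor is a departure support.

### 5.6 Assigning the remaining loads

The annex contains $N$ express columns, separated by $N-1$ *pairs* of adjacent columns. Its other columns are *tail columns*, which lie on both sides of this structure (Figure 2b).

In row $y$ of the $a$th express column, place the load in the slot of owner $*$ at time $y-1+a/N$. As before, these loads are high and have departure supports below them. Their times are at most $y+\eta$.

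The early loads that are still unplaced are the *overflow loads*.

**Lemma 7.** *For every positive integer $t$, at most $\lambda m_0t$ overflow loads have slots at times up to $t$.*

*Proof.* We may assume $t\le r+3$, and we show that each owner contributes at most $m_0t$. This is immediate for owner 0. Owner $*$ has only $3N\le r$ overflow loads, all in slots after time $r$.

Consider a region. For $t\le R$, Lemma 3(4) gives at most $3b\Lambda t\le m_0t$ overflow loads.

Now let $t>R$. A load placed in row $y\le R$ has slot time at most $y+5/4$. By (4), a load placed in a row $R<y\le Y$ has slot time at most $(1+\zeta)y$. So all rows $y\le\min\{Y,(1-\zeta)t\}$ are filled from slots up to time $t$. There are at least $(1-\zeta)t-3$ such rows. The overflow is therefore at most $m(\zeta t+3)\le2\zeta mt\le m_0t$. ∎

**Overflow loads.** Put each overflow load with slot time at most 4 in a group of its own. For each integer $z\ge2$ with $2^z<r+3$, split those with slot time in $(2^z,2^{z+1}]$ into at most $4\lambda m_0$ groups of size at most $2^{z-1}$. Lemma 7 makes this possible. In total there are at most $4\lambda^2m_0\le N-2$ groups.

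Give each group its own pair, and give no group to the rightmost pair. Place the group at the bottom of the pair's right column, with ranks increasing upward. This gives arrival supports. A load in row $y\ge2$ has slot time above $2^z\ge y+2$, so the adjacent express load is a departure support.

**Caps and pairs.** Cut the first $2\beta^2Nr$ late loads, in label order, into $2b$ *batches* of size $\beta^2Nr/b\ge k+1$. Since $|B_{q+1}|\ge n/(8\beta)$, each batch contains at least $\beta Nr/(16b)\ge2Nr/b$ loads of $B_{q+1}$.

By (4), the caps with a given column index $d$ have at most $\lambda m_0r/b\le2Nr/b$ cells over all regions. Fill them with loads of $B_{q+1}$ from batch $2d$, with ranks increasing upward. Each cap rests on a skeleton cell, so arrival supports exist. The left neighbor of a cap load is early or comes from batch $2d-2$, so it is a departure support.

The empty cells of each pair form a path that climbs the left column from the front row and then descends the right column. These paths have at most $2Nr$ cells in total. Fill them with loads of $B_{q+1}$ from the $b$ odd batches, with ranks increasing along each path. This gives arrival supports. The loads are late, so the adjacent express loads are departure supports.

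Every express column of the annex is now adjacent to a column filled entirely from $B_{q+1}$. That column supplies its arrival supports.

**Tail columns.** All unplaced loads are late, and they exactly fill the tail columns. Sort them by label and cut them into sets $T_1,T_2,\dots$ of size $r$, one per column. Place $T_1,T_3,\dots$ going left from the first express column of the annex, and $T_2,T_4,\dots$ going right from the last. Within each column, let ranks increase upward, which gives arrival supports.

The express columns supply departure supports for $T_1$ and $T_2$. Every label in $T_{j+2}$ exceeds every label in $T_j$ by more than $r\ge k+1$, which gives the remaining departure supports.

**Correctness and running time.** Every cell is filled, and every load outside the front row has both supports. By Proposition 1, the arrangement is valid.

The only random choices are the delays in Lemma 3 and the offsets in Lemma 4. Each succeeds with probability at least $1/2$, can be checked in polynomial time, and is repeated on failure. The delays are used only in comparisons, so their bits can be drawn as needed. All other steps are sorting or greedy selection. This proves Theorem 1. ∎

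**Remark 1.** Every use of mixing has a spare factor of $\beta$. The factor 2 in Definition 2 can therefore be replaced by any larger constant, at the cost of increasing $C_1$. In this sense Theorem 1 also allows arrivals that are correlated with departures.

## 6 Deciding Whether a Robust Arrangement Exists

On random square instances, the tolerance is now known up to an additive polylogarithmic term. Computing it exactly for an arbitrary instance is hard.

**Theorem 4.** *Given $r$, $c$, $k$ and $A$, deciding whether a valid arrangement exists is NP-complete, even when $c=k+1$.*

*Proof.* Membership in NP follows from Proposition 1. We reduce from Hamiltonian path with specified endpoints, which is NP-complete (Garey and Johnson 1979). Let $G$ be a simple graph on $\{1,\dots,c\}$ with $c\ge3$ and endpoints $1$ and $c$. Write $N_G(u)$ for the neighbors of $u$, and set $k=c-1$.

By Lemma 1 with $s=0$ and $H=r$, the columns of a valid arrangement are the *stacks*
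$$S_u=(u,\,u+c,\,u+2c,\dots),\qquad 1\le u\le c,$$
in some left-to-right order. Conversely, every order of the stacks has all departure supports.

**Construction.** For each $u\notin\{1,c\}$ and each vertex $v$, create a gadget $(u,X)$ with $X=N_G(u)\setminus\{v\}$. Give each gadget two consecutive rows, so $r=2c(c-2)$. Every stack has a lower and an upper load in each gadget.

Assign the ranks gadget by gadget, starting from the front. Within gadget $(u,X)$, ranks increase in this order:

1. the lower loads of all stacks except $S_u$;
2. the upper loads of the stacks indexed by $X$;
3. the upper load of $S_u$;
4. the other upper loads;
5. the lower load of $S_u$.

The ranks determine $A$.

**Correctness.** Each lower load is in the front row or is supported by the preceding gadget. Each upper load except that of $S_u$ is supported from below. The upper load of $S_u$ has no vertical neighbor of smaller rank. It has an arrival support exactly when $S_u$ is next to a stack indexed by $X$.

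For fixed $u$, this holds for every $v$ exactly when $S_u$ has two adjacent stacks and both are indexed by neighbors of $u$ in $G$. That holds for all $u\notin\{1,c\}$ exactly when the order of the stacks is a Hamiltonian path between $1$ and $c$. ∎

## 7 Conclusion

The restriction of $k$ to half the grid width is a worst-case phenomenon. On a large, fully packed square grid, almost every arrival order tolerates perturbations of the whole width, less a polylogarithmic term. That term is at least logarithmic, and computing the exact tolerance of an arbitrary instance is NP-hard.

Several questions remain. Where between $\log c$ and $\log^7c$ does the typical loss lie? Is it still polylogarithmic on shallow grids, where Theorem 2 pays a factor of $c/r$? Can sparse skeletons guide a solver well past $k=c/2$ on grids with a few dozen columns?
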